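# The Price of Lazy and Random Low-Rank Gradient Compression in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank gradient compressors differ in how often they consult the gradient when choosing a subspace: at every step (greedy), once every $\tau$ steps (lazy), or never (random). Standard analyses assign all three the same contraction factor, so they cannot explain why greedy compression trains faster. We determine the minimax rates of the three classes for high-dimensional smooth nonconvex problems, measuring stationarity by the gradient energy that the best rank-$r$ projection captures. Apart from the common noise term $\sigma/\sqrt{NT}$, the rates are $1/T$, $\tau^{1/3}/T$ and $T^{-2/3}$. The greedy rate is the optimal rate without compression. The lower bounds allow error feedback, any optimizer, and free full-gradient synchronizations. The gap also appears in the Frobenius norm. If the truncated SVD is $\delta$-contractive on the gradients, greedy compression reaches a fixed accuracy in $O(\delta^{-1})$ iterations, whereas random compression needs $\Theta(\delta^{-3/2})$.

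## I. Introduction

In data-parallel training, $N$ nodes solve

$$
\min_{X\in\mathbb R^{m\times n}} f(X):=\frac1N\sum_{i=1}^N f_i(X),\qquad m\le n. \tag{1}
$$

Node $i$ can sample stochastic gradients of $f_i$, and the local functions may differ arbitrarily. Averaging full gradients costs $mn$ numbers per iteration.

### A. Low-Rank Communication Compression

A rank-$r$ compressor lowers this cost to about $r(m+n)$. All nodes apply the same linear map to their gradients, so one All-Reduce returns the image of the global gradient. The main design decision is how to choose that map.

GoLore [3] draws it at random. GaLore [2] computes an SVD every $\tau$ iterations and keeps the resulting subspace in between. GreedyLore [1] keeps the whole SVD basis and reselects $r$ of its columns at each iteration, which its authors call a semi-lazy update. PowerSGD [4] revises the subspace at every iteration.

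### B. Limitations in Existing Literature

The experiments in [1] show a clear advantage of greedy over random projection, and of semi-lazy over lazy updates. The analysis in [1] uses only the contraction factor $r/m$, which a random projection also has. This factor cannot be improved in the worst case, even for the exact SVD [7]. Such guarantees therefore do not distinguish the three strategies, and they become vacuous as the dimension grows.

> **Question.** At equal communication, is greedy low-rank compression provably faster than every random compression scheme? How much of the advantage is lost when the subspace is refreshed only every $\tau$ iterations?

### C. Main Challenges

**C1. Random schemes can reuse information.** They can sketch gradient differences and decode nonlinearly. A lower bound for approximating a single matrix does not extend to a whole training run.

**C2. Iterates are adaptive even when sketches are not.** An algorithm can extract information through its choice of query points. It can also amplify a weak gradient estimate by taking a long step.

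**C3. A synchronization reveals the whole gradient.** A hard function must lose only a controlled part of its difficulty each time this happens.

### D. Contributions

- We prove a lower bound for all random, lazy and semi-lazy algorithms (Theorem 3). This is the main result.
- We give an algorithm that attains this bound for random and lazy compression, up to an absolute constant in every parameter (Theorem 2).
- We show that greedy compression attains the optimal uncompressed rate without ever transmitting a full gradient (Theorem 1). Neither upper bound assumes bounded gradients or bounded heterogeneity.
- We obtain a polynomial separation between greedy and random compression in the Frobenius norm (Theorem 4).

**Table I.** Minimax rates for the top-$r$ gradient energy in high dimension. The last column treats $\sigma^2/(L\Delta)$ as a constant.

| Subspace chosen | Minimax rate | Linear speedup holds for |
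|---|---|---|
| At every step | $\sqrt{L\Delta\sigma^2/(NT)}+L\Delta/T$ | $N\lesssim T$ |
| Every $\tau$ steps | $\sqrt{L\Delta\sigma^2/(NT)}+\tau^{1/3}L\Delta/T$ | $N\lesssim T/\tau^{2/3}$ |
| In advance | $\sqrt{L\Delta\sigma^2/(NT)}+L\Delta/T^{2/3}$ | $N\lesssim T^{1/3}$ |

## II. Related Works

### A. Communication Compression

GreedyLore [1] and PowerSGD+ [5] converge with linear speedup under bounded gradients, with lower-order terms that grow with the dimension. The lower bounds in [6] let an adversary choose a compressor with a prescribed contraction factor, so they do not compare ways of choosing a subspace. Adaptive and nonadaptive processing have been compared for convex problems in [8] and [9]. We know of no earlier minimax rate that depends on the subspace refresh period.

Our lower bound builds on the chain constructions of [18], [19]. Wall functions that exclude distant queries appear in [20].

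### B. Low-Rank Sketching

For a single matrix, it is known that a few adaptive rounds can be cheaper than one sketch [10], [11]. Our greedy compressor follows the two-sided sketching protocol of [11]. Hiding a low-rank matrix in Gaussian noise is a standard device in sketching lower bounds [12], [13]. We embed a long sequence of such problems in one smooth function.

Our lazy algorithm combines shared Gaussian sketches [14] with recursive estimation from gradient differences [15]–[17].

## III. Preliminary

**Notation.** The letters $c,C$ denote positive absolute constants. We write $s_l(G)$ for the singular values of $G$ and $[G]_k$ for its rank-$k$ truncated SVD.

**Top-$k$ norm.** Define

$$
\|G\|_{(k)}:=\Big(\sum_{l\le k}s_l(G)^2\Big)^{1/2}=\max_{P^\top P=I_k}\|P^\top G\|_F .
$$

This is the spectral norm for $k=1$ and the Frobenius norm for $k=m$. For $k=r$, its square is the energy retained by the ideal greedy compressor. It satisfies $\|G\|_{(k)}\le\min\{\|G\|_F,\sqrt k\|G\|_2\}$. Moreover, $\langle G,A\rangle\le\|G\|_{(k)}\|A\|_F$ whenever $\operatorname{rank}A\le k$.

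**Assumption 1.** The function $f$ is $L$-smooth in the Frobenius norm, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.** Local stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$ in the Frobenius norm.

Assumption 1 implies $\|\nabla f(X)\|_F^2\le2L(f(X)-f^*)$.

**Lemma 1 (Low-rank descent).** If $\operatorname{rank}\hat H\le k$ and $\langle H,\hat H\rangle=\|\hat H\|_F^2$, then

$$
8L\big[f\big(X-\tfrac1{2L}\hat H\big)-f(X)\big]\le-\|\hat H\|_F^2+2\|H-\nabla f(X)\|_{(k)}^2 .
$$

*Proof.* By smoothness, the left side is at most $-4\langle\nabla f(X),\hat H\rangle+\|\hat H\|_F^2$. By Young's inequality, $2\langle\nabla f(X),\hat H\rangle\ge\|\hat H\|_F^2-\|H-\nabla f(X)\|_{(k)}^2$. ∎

## IV. Low-Rank Compression Framework

At iteration $t=1,\dots,T$, every node samples a gradient at a common point $X_t$. Let $G_t$ be the average of these gradients. A *measurement* is a number

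$$
\Big\langle A,\ \sum_{s\le t}c_sG_s\Big\rangle, \tag{2}
$$

which costs one scalar All-Reduce. At most $r(m+n)$ measurements are allowed per iteration. The points $X_t$, the scalars $c_s$ and the output $\hat X$ are arbitrary measurable functions of a shared random seed and the numbers received so far. The classes differ in how $A$ may be chosen.

**Definition 1 (Adaptive algorithm).** Each $A$ may depend on all numbers received so far.

**Definition 2 (Lazy and random algorithms).** Let $1\le\tau\le T$ and $b\ge0$ be integers. A *$(\tau,b)$-lazy* algorithm obeys the following rules.

1. At the end of at most $\lceil T/\tau\rceil$ iterations of its choice, it may *synchronize*. It then receives all past $G_s$ in full, at no cost.
2. At the start, and again after each synchronization, it fixes a *menu* for each later iteration. A menu consists of at most $2^b$ subspaces of $\mathbb R^{m\times n}$, each of dimension at most $r(m+n)$.
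3. All matrices $A$ used in an iteration lie in one subspace on that iteration's menu. The subspace may be selected adaptively.

A *random* algorithm is one with $b=0$ that never synchronizes.

Error feedback fits (2). With a shared linear compressor, the averaged error buffer is a sum of past $G_s$ minus reconstructions that all nodes know. Momentum and Adam act on received numbers, so they fit as well.

Thus GoLore is random and distributed GaLore is $(\tau,0)$-lazy. GreedyLore transmits $m$ preplanned probes and $r$ rows in the current basis. It is therefore $(\tau,b)$-lazy with $b=r\lceil\log_2m\rceil$.

## V. Algorithm Development

Both algorithms group iterations into *steps* of length $2B$. In step $s$, the nodes spend $B$ iterations sampling gradients at one point $X_s$, and then $B$ iterations communicating. The batch average $\bar G_s$ is unbiased and has variance at most $\nu^2:=\sigma^2/(NB)$.

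### A. Greedy compression without synchronization

**Algorithm 1.** Start at $X_0=0$. For $s=0,\dots,Q-1$:

1. Draw shared $\Phi\in\mathbb R^{p\times m}$ and $\Psi\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,1/p)$ entries.
2. All-Reduce $\Phi\bar G_s\Psi$. Let $V$ contain its top $k$ right singular vectors.
3. All-Reduce $\bar G_s\Psi V$. Let $P$ have $k$ orthonormal columns whose span contains its range.
4. All-Reduce $P^\top\bar G_s$, and set $X_{s+1}=X_s-PP^\top\bar G_s/(2L)$.

Output a uniformly chosen point among $X_0,\dots,X_{Q-1}$.

A step uses $p^2+k(m+n)$ measurements.

**Proposition 1.** For $p\ge k$ and any input $G$, the matrix $P$ satisfies

$$
\mathbb E\|P^\top G\|_F^2\ge\|G\|_{(k)}^2-6\sqrt{k/p}\,\|G\|_F^2 .
$$

*Proof.* Put $Y=G\Psi$, $e_1=\|YY^\top-GG^\top\|_F$ and $e_2=\|Y^\top\Phi^\top\Phi Y-Y^\top Y\|_F$. The Gaussian fourth-moment formula gives $\mathbb Ee_1^2\le2\|G\|_F^4/p$ and $\mathbb E[e_2^2\mid Y]\le2\|Y\|_F^4/p$. Hence both $\mathbb Ee_1$ and $\mathbb Ee_2$ are at most $\sqrt{2/p}\,\|G\|_F^2$.

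A rank-$k$ orthogonal projector has Frobenius norm $\sqrt k$. Therefore

$$
\begin{aligned}
\|P^\top G\|_F^2&\ge\|P^\top Y\|_F^2-\sqrt k\,e_1\ge\|YV\|_F^2-\sqrt k\,e_1\\
&\ge\|\Phi Y\|_{(k)}^2-\sqrt k(e_1+e_2)\ge\|G\|_{(k)}^2-2\sqrt k(e_1+e_2).
\end{aligned}
$$

Take expectations. ∎

### B. Tracking the gradient with random sketches

For independent standard Gaussian matrices $A_1,\dots,A_J$, define

$$
\mathcal S(D)=\frac1J\sum_{j=1}^J\langle A_j,D\rangle A_j,\qquad J=Br(m+n).
$$

The error of this estimator is large in the Frobenius norm. It is spread over all directions, however, so a truncated SVD removes most of it.

**Algorithm 2.** Set $\beta=1-Q^{-1/2}$ and $Y=0$. Run $R$ blocks, each as follows.

1. Set $X_0=Y$ and $H_{-1}=\bar G_{-1}=0$.
2. For $s=0,\dots,Q-1$, use an independent sketch $\mathcal S_s$ to compute
$$
H_s=\beta H_{s-1}+\mathcal S_s(\bar G_s-\beta\bar G_{s-1}),\qquad X_{s+1}=X_s-\tfrac1{2L}[H_s]_k .
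$$
3. Draw $u$ uniformly from $\{0,\dots,Q-1\}$. Synchronize, and set $Y=X_u-\bar G_u/(2L)$.

Output $X_s$ from a uniformly chosen block, with $s$ uniform on $\{0,\dots,\lfloor Q/2\rfloor\}$.

Line 3 of the last block does not affect the output and can be omitted. With $R=1$, the algorithm is therefore random.

**Proposition 2.** Suppose each $D_s$ is determined before $\mathcal S_s$ is drawn. For deterministic scalars $c_s$,

$$
\mathbb E\Big\|\sum_sc_s\big(\mathcal S_s(D_s)-D_s\big)\Big\|_{(k)}^2\le\omega\sum_sc_s^2\,\mathbb E\|D_s\|_F^2,\qquad\omega:=\frac{Ck}{Br}.
$$

*Proof.* Split each $A_j$ into its component along $D$ and its orthogonal component. With an auxiliary standard normal $\zeta$, this gives

$$
\mathcal S(D)-D=\frac{\chi\|D\|_F}{J}Z+\frac{\chi^2-J-\chi\zeta}{J}D .
$$

Here $\chi^2$ is chi-squared with $J$ degrees of freedom. The matrix $Z$ is standard Gaussian, is independent of $\chi$ and the past, and has coordinate $\zeta$ along $D$.

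The second term is conditionally centered, with Frobenius second moment $3\|D\|_F^2/J$. These terms are orthogonal across steps, so their sum obeys the claimed bound.

For the first term, put $p=m+n$. Take a set $\mathcal T$ of at most $9^p$ pairs of unit vectors with $\|M\|_2\le2\max_{(u,v)\in\mathcal T}|u^\top Mv|$ for all $M$. Let $\Upsilon(M)=\|x\|_p^2$, where $x=(u^\top Mv)_{(u,v)\in\mathcal T}$.

The Hessian of $\|x\|_p^2$ is at most $2(p-1)\|x\|_p^{2-p}\operatorname{diag}(|x_i|^{p-2})$. By Hölder's inequality, the Laplacian of $\Upsilon$ is at most $2p|\mathcal T|^{2/p}\le162p$. Integrating along the heat flow gives

$$
\mathbb E\Upsilon(M+aZ)\le\Upsilon(M)+81pa^2 .
$$

Apply this at each step, and use $\mathbb E\chi^2=J$ and $\|M\|_{(k)}^2\le4k\Upsilon(M)$. ∎

## VI. Convergence Analysis

Assumptions 1 and 2 hold throughout. Define

$$
\mathcal E(\tau,r):=\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{L\Delta}{T}\min\Big\{\tau,\ 1+\Big(\frac{\tau k^2}{r^2}\Big)^{1/3}\Big\}.
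$$

**Theorem 1 (Greedy compression).** If $m\ge k^2T^4$, Algorithm 1 with suitable parameters is adaptive and satisfies

$$
\mathbb E\|\nabla f(\hat X)\|_{(k)}^2\le C\Big(\sqrt{\frac{L\Delta\sigma^2}{NT}}+\Big\lceil\frac kr\Big\rceil\frac{L\Delta}{T}\Big).
$$

**Theorem 2 (Lazy and random compression).** In every dimension, there is a $(\tau,0)$-lazy algorithm with

$$
\mathbb E\|\nabla f(\hat X)\|_{(k)}^2\le C\,\mathcal E(\tau,r).
$$

For $\tau=T$, it is a random algorithm.

**Theorem 3 (Lower bound).** Let $\sigma^2\le NTL\Delta$ and $m\ge(T+N+r+k+b)^C$. For every $(\tau,b)$-lazy algorithm, there is an instance of (1) on which

$$
\mathbb E\|\nabla f(\hat X)\|_{(k)}^2\ge c\,\mathcal E(\tau,\ r+b/k).
$$

To state the Frobenius result, fix an accuracy $\epsilon$. Let $\mathcal F_\delta$ consist of the functions satisfying Assumption 1 and

$$
\|\nabla f(X)-[\nabla f(X)]_r\|_F^2\le(1-\delta)\|\nabla f(X)\|_F^2
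$$

at every $X$ with $\|\nabla f(X)\|_F>\epsilon$ and $f(X)-f^*\le20\Delta$. This is the usual contraction condition, imposed on the gradients of $f$.

Take $\sigma=0$. Let $T_{\rm ad}$ and $T_{\rm rand}$ be the least numbers of iterations in which adaptive and random algorithms, respectively, achieve $\|\nabla f(\hat X)\|_F\le\epsilon$ with probability $4/5$ on every $f\in\mathcal F_\delta$.

**Theorem 4 (Separation in the Frobenius norm).** Fix $\kappa=L\Delta/\epsilon^2\ge C$. For all sufficiently small $\delta$, and all $m$ sufficiently large in terms of $\kappa,\delta,r$,

$$
T_{\rm ad}\le\frac{C\kappa}{\delta},\qquad\frac{c_\kappa}{\delta^{3/2}}\le T_{\rm rand}\le C\Big(\frac\kappa\delta\Big)^{3/2},
$$

where $c_\kappa>0$ depends only on $\kappa$.

**Remark 1.** For $k\le r$, Theorem 1 matches the lower bounds for uncompressed methods, recalled in Appendix B. Taking $k=r$ in Theorems 1–3 gives Table I. In particular, laziness costs only a constant factor in the noiseless rate exactly when $\tau=O(r^2/k^2)$.

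**Remark 2.** For GreedyLore and $k=r\ge\log_2m$, we have $r+b/k\le2r$. Semi-lazy selection restores contractiveness, but in the worst case it does not remove the factor $\tau^{1/3}$.

**Remark 3.** Theorem 1 extends to every dimension if $k/r$ is replaced by $k\log(2n)/r$. Use $O(\log(2n))$ rounds of subspace iteration to find $P$. By [21, Theorem 1], $\|P^\top G\|_F^2\ge\frac12\|G\|_{(k)}^2$ with probability $0.99$. This bound replaces Proposition 1 in the proof.

## VII. Conclusion

For the top-$r$ gradient energy, greedy rank-$r$ compression is as fast as uncompressed training. Refreshing the subspace every $\tau$ iterations multiplies the noiseless term by $\tau^{1/3}$, and random compression is the case $\tau=T$.

The lower bounds concern shared linear compression at a common iterate. They do not cover local steps or nonlinear encoders. Like the classical bounds [18], [19], they require dimension polynomial in $T$. The sharp rates in smaller dimensions remain open, as does the joint dependence on $\kappa$ and $\delta$ in Theorem 4.

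## Appendix A. Proofs for the Upper Bounds

Put $B_\sigma=\sigma\sqrt{T/(NL\Delta)}$. Whenever $B\ge B_\sigma$, we have $\nu^2\le\sqrt{L\Delta\sigma^2/(NT)}$.

*Proof of Theorem 1.* Take $p=kT^2$, $B=\lceil\max\{2k/r,B_\sigma\}\rceil$ and $Q=\lfloor T/(2B)\rfloor$. A step needs at most $2k(m+n)\le Br(m+n)$ measurements. If $Q=0$, output $0$, which suffices because $\|\nabla f(0)\|_F^2\le2L\Delta$.

Otherwise, let $\hat G_s=PP^\top\bar G_s$. Summing Lemma 1 gives

$$
\sum_{s<Q}\mathbb E\|\hat G_s\|_F^2\le8L\Delta+2Q\nu^2,\qquad\mathbb Ef(X_s)-f^*\le\Delta+\frac{Q\nu^2}{4L}.
$$

The second bound implies $\mathbb E\|\bar G_s\|_F^2\le2L\Delta+2Q\nu^2$. By Proposition 1,

$$
\mathbb E\|\nabla f(X_s)\|_{(k)}^2\le2\nu^2+2\mathbb E\|\hat G_s\|_F^2+\frac{24}{T}(L\Delta+Q\nu^2).
$$

The average over $s$ is at most $C(L\Delta/Q+\nu^2)$, which proves the claim. ∎

*Proof of Theorem 2.* First suppose that $\alpha:=\omega\sqrt Q\le1/40$. Within one block, write

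$$
a_s=\mathbb E\|\nabla f(X_s)\|_F^2,\qquad g_s=\mathbb E\|\nabla f(X_s)\|_{(k)}^2,\qquad\bar a=\frac1Q\sum_{s<Q}a_s,
$$

$$
h_s=\mathbb E\|H_s\|_{(k)}^2,\qquad e_s=\mathbb E\|H_s-\nabla f(X_s)\|_{(k)}^2 .
$$

Let $D_s=\bar G_s-\beta\bar G_{s-1}$. Then $\mathbb E\|D_0\|_F^2\le a_0+\nu^2$. For $s\ge1$, the matrix $D_s$ is the sum of two noise terms, $\beta(\nabla f(X_s)-\nabla f(X_{s-1}))$, and $Q^{-1/2}\nabla f(X_s)$. Hence

$$
\mathbb E\|D_s\|_F^2\le8\nu^2+h_{s-1}+4a_s/Q .
$$

We also have $H_s-\bar G_s=\sum_{v\le s}\beta^{s-v}(\mathcal S_v(D_v)-D_v)$ and $(1-\beta^2)^{-1}\le\sqrt Q$. Proposition 2 therefore gives, for each fixed $u\le Q$,

$$
\sum_{s<u}e_s\le2\alpha\Big(\sum_{s<u}h_s+a_0+4\bar a+8Q\nu^2\Big)+2Q\nu^2 .
$$

Combining this with Lemma 1 and $g_s\le2h_s+2e_s$ yields

$$
\begin{aligned}
8L\,\mathbb E[f(X_u)-f(X_0)]+\frac14\sum_{s<u}g_s&\le-\frac12\sum_{s<u}h_s+\frac52\sum_{s<u}e_s\\
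&\le\frac{a_0}8+\frac{\bar a}2+6Q\nu^2 .
\end{aligned}\tag{3}
$$

Now let $u$ be uniform, and let $Y^+=X_u-\bar G_u/(2L)$. Smoothness gives

$$
8L\,\mathbb E[f(Y^+)-f(X_u)]\le-3\bar a+\nu^2,\qquad\mathbb E\|\nabla f(Y^+)\|_F^2\le\tfrac52\bar a+\tfrac12\nu^2 .
$$

The full-gradient step thus pays for the Frobenius terms in (3). Define $\mathcal V(Y)=8L\,\mathbb E[f(Y)-f^*]+\frac18\mathbb E\|\nabla f(Y)\|_F^2$. Since $\bar a\ge\mathbb E_ug_u$,

$$
\mathcal V(Y^+)-\mathcal V(Y)\le-\frac14\mathbb E_u\sum_{s\le u}g_s+8Q\nu^2\le-\frac18\sum_{s\le Q/2}g_s+8Q\nu^2 .
$$

Summing over the blocks and using $\mathcal V(0)\le9L\Delta$, we obtain

$$
\mathbb E\|\nabla f(\hat X)\|_{(k)}^2\le\frac{144L\Delta}{RQ}+128\nu^2 . \tag{4}
$$

Choose $B=\lceil\max\{C(\tau k^2/r^2)^{1/3},B_\sigma\}\rceil$ with $C$ large.

If $2B\le\tau$, take $Q=\lfloor\tau/(2B)\rfloor$ and $R=\lfloor T/\tau\rfloor$. Then $\alpha\le1/40$ and $RQ\ge T/(8B)$, so (4) proves the theorem.

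If $2B>\tau$, run minibatch SGD with batch length $B'=\max\{\tau,\lceil B_\sigma\rceil\}$ and one synchronization per step. Output $0$ if $B'\ge T$. The standard bound $C(L\Delta B'/T+\sigma^2/(NB'))$ is at most $C\mathcal E(\tau,r)$, because $\tau<2B$.

Neither case needs a synchronization when $\tau=T$. ∎

## Appendix B. Proof of the Lower Bound

### A. Known results and parameters

We use three published results.

**Fact 1** ([18, Theorem 2], rescaled). Let $q\ge2$ and $m\ge q^C$. Consider a randomized algorithm that observes values and gradients at $q$ successive points of $\mathbb R^m$. There is a $1$-smooth $f_0$ with $f_0(0)-\inf f_0\le Cq$ such that, with probability at least $1/2$, $\|\nabla f_0\|>1$ at all $q$ points.

**Fact 2** ([19, Theorem 3]). Let $L\Delta/q\le\sigma^2\le qL\Delta$ and $m\ge(2q)^C$. Every algorithm using $q$ stochastic gradients has $\mathbb E\|\nabla f(\hat x)\|^2\ge c\sqrt{L\Delta\sigma^2/q}$ on some instance in $\mathbb R^m$ satisfying Assumptions 1 and 2.

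**Fact 3** (Concentration, [22, Chapter 5]). Let $U$ be a uniformly random $p\times k$ matrix with orthonormal columns, where $p\ge\max\{2k,4\}$. Every function $\psi$ that is $1$-Lipschitz in the Frobenius norm satisfies $\mathbb P(\psi(U)\ge\mathbb E\psi(U)+t)\le e^{-c_0pt^2}$ for $t>0$.

For a function of a single column, the top-$k$ norm of the gradient is its Euclidean norm. Facts 1 and 2 therefore give the terms $L\Delta/T$ and $\sqrt{L\Delta\sigma^2/(NT)}$, even without compression. When $\sigma^2<L\Delta/(NT)$, the first of these terms dominates the second.

For the remaining term, take $f_i=f$ and exact gradients. With a large absolute constant $C_*\ge12$, set

$$
\bar r=r+\frac bk,\qquad K=\Big\lceil C_*\max\Big\{1,\Big(\frac{\tau\bar r}{k}\Big)^{1/3}\Big\}\Big\rceil,\qquad\eta=\frac1K,\qquad I=4\Big\lceil\frac T\tau\Big\rceil .
$$

It suffices to prove the lower bound $cL\Delta\eta^2/I$. If $\tau<K$, this follows from the term $L\Delta/T$. Assume therefore that $\tau\ge K$, and put $\ell=\lceil\tau/K\rceil\le2\tau/K$.

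Below, $o(1)$ denotes a quantity that is at most $m^{-1/2}$ once $m\ge(T+N+r+k+b)^C$. All such bounds are uniform over algorithms.

### B. The hard function

The function has $I$ *levels*, each of constant depth. A level is a chain of $K$ *links*. The gradient of a link is a rank-$k$ signal of norm $\eta$, hidden in a Gaussian mask of norm about one. Finding either the last signal or a mask reveals the *key* to the next level. In this way, a synchronization gains the algorithm at most one level.

**Hidden variables.** Let $d=n-2$. Split the variable into $X\in\mathbb R^{m\times d}$ and two columns $x,x'$. Draw the following independently, for $i\le I$ and $j\le K$:

- signals $S_{ij}=U_{ij}V_{ij}^\top/\sqrt k$, where $U_{ij}$ and $V_{ij}$ are uniform matrices with $k$ orthonormal columns;
- masks $W_{ij}$, and one additional matrix $W_0$, with independent $\mathcal N(0,1/(md))$ entries;
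- keys $a_i$, uniform on the unit sphere of $\mathbb R^m$.

Write

$$
z_{ij}=\langle S_{ij},X\rangle,\qquad w_{ij}=\langle W_{ij},X\rangle,\qquad y_i=\langle a_i,x\rangle,\qquad M_{ij}=\eta S_{ij}+W_{ij}.
$$

Let $\varepsilon=c\eta^2$ with $c$ small. Let $\mathcal G$ be the event that the following hold.

- The Gram matrix of all the $S$'s and $W$'s is within $\varepsilon$ of the identity in spectral norm, and so is the Gram matrix of the keys.
- Every $W$ has $\|W\|_{(k)}\le\varepsilon$.
- For $j\ne j'$, both $\|U_{ij}^\top U_{ij'}\|_2$ and $\|V_{ij}^\top V_{ij'}\|_2$ are at most $\varepsilon$.

Second-moment bounds, including $\mathbb E\|W\|_2^2\le C/m$, give $\mathbb P(\mathcal G)=1-o(1)$.

**Cutoffs.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a vector $v$ of any length, define

$$
\mathcal K_j=\{v:v_1,\dots,v_{j-1}\ge4,\ v_j\le2\},\qquad\chi_j(v)=1-\Gamma\big(4\operatorname{dist}^2(v,\mathcal K_j)\big).
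$$

The convex sets $\mathcal K_j$ are at mutual distance at least $2$. Hence the supports of the $\chi_j$ are separated, and $\chi_j=1$ near $\mathcal K_j$. Let $C_\chi$ be an absolute bound on $\|\nabla\chi_j\|$. Also define

$$
\theta(X)=1-\Gamma\big(\operatorname{dist}^2(X,\{A:\|A\|_{(k)}\le10\})\big).
$$

Then $\theta=1$ near every $X$ with $\|X\|_{(k)}\le10$, and $\theta=0$ near every $X$ with $\|X\|_{(k)}\ge12$.

**Scalar functions.** Let $g$ be smooth and nondecreasing, zero on $(-\infty,1]$ and constant on $[5,\infty)$, with $g'=1+12C_\chi$ on $[2,4]$. Let $\psi(t)=2+\arctan t$. Define $\bar g$ and $\phi$ by $\bar g(0)=\phi(0)=0$ and

$$
\bar g'(t)=\min\{(|t|-\eta)_+,\,1,\,(5-t)_+\},\qquad\phi'(t)=\min\{t_+^2,t_+\}.
$$

**The wall.** Put

$$
\Omega(X)=\frac1k\sum_l\phi\big(\sqrt k\,s_l(X)-8\big).
$$

Its gradient keeps the singular vectors of $X$ and replaces each singular value $s$ by $\phi'(\sqrt ks-8)/\sqrt k$. This gives the following property.

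**(W)** Singular values $s\le8/\sqrt k$ are mapped to zero by $\nabla\Omega$. For $s>8/\sqrt k$, the corresponding singular value of $X-\nabla\Omega(X)$ lies in $[8/\sqrt k,\,9/\sqrt k]$.

Write $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. A Lipschitz scalar function applied to symmetric matrices has the same Lipschitz constant in the Frobenius norm. Applying this to $\widetilde X$ shows that $\Omega$ is $2$-smooth.

**The chain.** Define

$$
\begin{aligned}
h_i={}&-\eta\sum_{j=1}^Kg(z_{ij})-\sum_{j=1}^K\chi_j(z_i)\sin\langle M_{ij},X\rangle\\
&-\eta^2\big[\Gamma(z_{iK})+\Gamma(\|w_i\|/\eta)\big]\,\psi(y_i/\eta),\\[2pt]
F_1={}&\theta(X)\sum_{i=1}^I\chi_i(y)\,h_i-\big[1-\Gamma(y_I-1)\big]\sin\langle W_0,X\rangle .
\end{aligned}
$$

We call the last term of $h_i$ its *exit term*. The term with $W_0$ is needed only for Theorem 4.

Call a function *tame* if its values, its gradient norm and its smoothness constant are bounded by an absolute constant. On $\mathcal G$, the map $X\mapsto(z,w)$ has norm at most $2$. Each term of $h_i$ is then tame in $(X,y)$:

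- the first because $\eta K=1$;
- the second because the $\chi_j$ have separated supports;
- the third because the factor $\eta^2$ absorbs two derivatives.

Using separated supports once more, $F_1$ is tame. Let $C_1$ be an absolute constant with $\|\nabla_{(X,y)}F_1\|\le C_1-1$ on $\mathcal G$, and set

$$
F(X,x)=F_1+C_1\Omega(X)-C_1\sum_{i=1}^I\bar g(y_i).
$$

**Distant points.** At distant points we switch on a second problem, which is hard even without compression. Let $D=C(T+2)$. Let $f_0\ge0$ be $1$-smooth with $f_0(0)=D$; it will be chosen later. With $Z=(X,x)$, put

$$
\rho=\frac{800\|\Gamma'\|_\infty D}{\eta},\qquad\pi(Z)=\big(1-\Gamma(\|Z\|_F/\rho)\big)Z,\qquad\Lambda(t)=\int_0^t\Gamma(u/D)\,du .
$$

The hard function is

$$
f(Z,x')=F(\pi(Z))+\Lambda\big(f_0(x')+2D\,\Gamma(2\|Z\|_F/\rho)\big). \tag{5}
$$

We call the second term the *guard*.

**Lemma 2 (Regularity).** On $\mathcal G$, the function $f$ is $C$-smooth and $f(0)-f^*\le CI$. The $Z$-gradient of the guard has norm at most $\eta/200$. If $\|Z\|_F\ge\rho$, then $\nabla_{x'}f=\nabla f_0(x')$.

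*Proof.* The function $F$ is $C$-smooth, and $|F(0)|,\|\nabla F(0)\|_F\le C$. Since $\bar g\le5$, we have $F\ge-CI$.

The map $\pi$ takes values in the ball of radius $2\rho$, where $\|\nabla F\|_F\le C\rho$. Its Jacobian is bounded and $C/\rho$-Lipschitz. Hence $F\circ\pi$ is $C$-smooth.

The argument $v$ of $\Lambda$ is nonnegative and $C$-smooth, so $\|\nabla v\|^2\le Cv$. Moreover, $\Lambda''\le C/D$, and $\Lambda''(v)=0$ for $v\ge2D$. Thus the guard is $C$-smooth. It is nonnegative and vanishes at the origin.

The last two claims follow from $0\le\Lambda'\le1$ and from $\Lambda'(v)=1$ for $v\ge2D$. ∎

**Lemma 3 (No early stationary point).** On $\mathcal G$, if $y_i<4$ for some $i$, then $\|\nabla F(X,x)\|_{(k)}\ge\eta/100$.

*Proof.* Let $i$ be the first such index. We have $\|\nabla F\|_{(k)}\ge\max\{\|\nabla_XF\|_{(k)},\|\nabla_xF\|\}$. On $\mathcal G$, we also have $\|\nabla_xF\|\ge\frac12|\partial_{y_i}F|$.

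*Case 1: $\|X\|_{(k)}>10$.* By (W), $\|\nabla\Omega\|_{(k)}\ge10-9$. Hence $\|\nabla_XF\|_{(k)}\ge1$.

*Case 2: $2\le y_i<4$.* Here $\bar g'(y_i)=1$, so $\partial_{y_i}F\le-1$.

Outside these two cases, $y\in\mathcal K_i$ and $\theta=\chi_i=1$ locally. Therefore

$$
-\partial_{y_i}F=C_1\bar g'(y_i)+\eta\big[\Gamma(z_{iK})+\Gamma(\|w_i\|/\eta)\big]\psi'(y_i/\eta).
$$

*Case 3: $|y_i|\ge2\eta$, or $z_{iK}\ge2$, or $\|w_i\|\ge2\eta$.* The last display is at least $\eta/5$.

*Case 4: none of the above.* Drop the index $i$. Since $z_K<2$, there is a first $j$ with $z_j<4$. For every $l$, we have $|z_l|\le10$, and hence $|\eta z_l+w_l|\le12\eta\le1$.

Regard $h$ as a function of $(z,w,y)$, and put $\gamma=-\partial_{z_j}h$. The exit term contributes nonnegatively to $\gamma$.

- If $z_j\le2$, then $z\in\mathcal K_j$, so $\gamma\ge\eta\cos1$.
- If $2<z_j<4$, then $\gamma\ge\eta g'(z_j)-12\eta C_\chi=\eta$.

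In either case, $\gamma\ge\eta/2$.

Write $S=S_j=UV^\top/\sqrt k$ and $Y=\nabla\Omega(X)$. Then

$$
\nabla_XF=C_1Y-\gamma S+E,
$$

where $E$ combines at most $2K+1$ of the other $S$'s and $W$'s, with bounded coefficients. By the choice of $\varepsilon$, both $\|EV\|_F$ and $\|E^\top U\|_F$ are at most $\eta/100$.

It remains to show that the wall cannot cancel the signal. Suppose that $\|\nabla_XF\|_{(k)}<\eta/100$. Then

$$
\|C_1YV-\gamma U/\sqrt k\|_F\le\frac\eta{50},\qquad\|C_1Y^\top U-\gamma V/\sqrt k\|_F\le\frac\eta{50}. \tag{6}
$$

In particular, $C_1\langle S,Y\rangle\ge\gamma-\eta/50>0$.

Let $\Theta=\binom UV/\sqrt{2k}$, so that $\|\Theta\|_F=1$. By (6),

$$
\big\|\big(C_1\widetilde Y-\gamma k^{-1/2}\mathrm{Id}\big)\Theta\big\|_F\le\frac{\eta}{50\sqrt k}.
$$

Let $\Pi$ project onto the eigenvectors of $\widetilde X$ with eigenvalues at most $8/\sqrt k$. It commutes with $\widetilde Y$, and $\widetilde Y\preceq0$ on its range. Hence $\|\Pi\Theta\|_F\le\eta/(50\gamma)\le1/25$. Property (W) now gives

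$$
\langle S,X-Y\rangle=\sqrt k\operatorname{tr}\big(\Theta^\top(\widetilde X-\widetilde Y)\Theta\big)\ge8\Big(1-\frac1{625}\Big)-\frac9{625}>4 .
$$

Thus $z_j=\langle S,X\rangle>4$, a contradiction. ∎

### C. What measurements reveal

In this subsection, $S$, $W$ and $M=\eta S+W$ are distributed as in one link.

**Lemma 4 (Masks stay hidden).** Suppose a procedure makes at most $q$ adaptive linear measurements of $W$ and outputs $A$ with $\|A\|_F\le a$. Then $\mathbb E\langle W,A\rangle^2\le a^2(q+1)/(md)$.

*Proof.* Apply Gram–Schmidt to the measurement matrices, followed by $A$. Each resulting coordinate of $W$ is conditionally $\mathcal N(0,1/(md))$. The claim follows from Cauchy–Schwarz. ∎

**Lemma 5 (One link).** Fix at most $2^{b\ell}$ subspaces, each of dimension at most $\ell r(m+n)$. Consider a procedure that interleaves two kinds of adaptive measurements of $M$:

- any number of measurements whose matrices all lie in one of these subspaces;
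- $\ell$ unrestricted measurements $\langle M,X_1\rangle,\dots,\langle M,X_\ell\rangle$.

Call $X_t$ a *hit* if $\|X_t\|_{(k)}<12$ and $\langle S,X_t\rangle>1$. The probability of a hit is at most $2e^{-K}+o(1)$.

*Proof.* Fix one subspace, with projector $\Pi$ and dimension $J\le3\ell rd$. Give the procedure $\Pi M$ in advance. If it requests a measurement of the first kind outside this subspace, set all remaining $X_t$ to zero. Every hit of the original procedure is a hit of one of these modified procedures. We bound each of them and then take a union bound.

*The subspace sees little of the signal.* The function $\|\Pi(UV^\top)\|_F$ is $1$-Lipschitz in each of $U$ and $V$, and its second moment is $kJ/(md)$. Put $s=b\ell+K$. Apply Fact 3 first in $V$, and then to the $V$-average as a function of $U$. With probability at least $1-2e^{-s}$,

$$
\|\Pi(UV^\top)\|_F\le\sqrt{\frac{kJ}{md}}+3\sqrt{\frac{s}{c_0m}}.
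$$

Call such an $S$ *regular*. Let $c_1=c_0/144$. If $C_*$ is large, every regular $S$ satisfies

$$
\eta^2md\,\|\Pi S\|_F^2\le\eta^2\Big(2J+\frac{18ds}{c_0k}\Big)\le Cdk\Big(\frac{\tau\bar r}{kK^3}+\frac1K\Big)\le\frac{c_1dk}2 . \tag{7}
$$

*A blind guess rarely hits.* Fix $X$ with $\|X\|_{(k)}<12$. Given $U$, the function $V\mapsto\langle S,X\rangle$ is centered and $12/\sqrt k$-Lipschitz. By Fact 3,

$$
\mathbb P(\langle S,X\rangle>1)\le e^{-c_1dk}. \tag{8}
$$

*Change of measure.* Let $\xi\in\mathbb R^J$ be the coordinates of $\sqrt{md}\,\Pi M$. Given $S$, this vector has law $\mathcal N(\mu,\mathrm{Id})$, where $\|\mu\|^2$ is the left side of (7).

Orthonormalize $X_1,\dots,X_\ell$ successively against the subspace and each other. If an $X_t$ is dependent, use any new orthogonal unit matrix. Let $o_1,\dots,o_\ell$ be the resulting coordinates of $M$. Given $S$ and the earlier observations, each $o_t$ is normal with variance $1/(md)$. Moreover, $|o_t|\le\|M\|_F\le3$, except with probability $e^{-md/2}$.

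Define a reference law $\mathbb Q$ under which $S$ has its usual law, $\xi$ is standard normal, and the $o_t$ are uniform on $[-3,3]$, all independently. Under $\mathbb Q$, the $X_t$ are independent of $S$. By (8), a hit has $\mathbb Q$-probability at most $\ell e^{-c_1dk}$.

On $\{\max_t|o_t|\le3\}$, the density of the true law with respect to $\mathbb Q$ is at most

$$
(3\sqrt{md})^\ell\exp\big(\langle\mu,\xi\rangle-\|\mu\|^2/2\big).
$$

Given $S$, the exponential has second moment $e^{\|\mu\|^2}$ under $\mathbb Q$. By Cauchy–Schwarz and (7), the true probability of a hit is at most

$$
2e^{-s}+e^{-md/2}+(3\sqrt{md})^\ell\sqrt\ell\,e^{-c_1dk/4}.
$$

Multiplying by $2^{b\ell}$ proves the lemma. ∎

### D. Proof of Theorem 3

Fix $f_0$ and the algorithm's seed. We run the algorithm against a simulated oracle whose answers do not involve future levels or links. We then show that these answers usually equal the true gradients. For a query $(Z_t,x_t')$, the quantities $X,y,z,w$ refer to $\pi(Z_t)$.

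**Truncated functions.** Obtain $F^{i,j}$ from $F$ by three changes:

1. Replace $y_{i'}$ by zero for all $i'\ge i$.
2. Delete the exit term of $h_i$.
3. Replace $z_{ij'}$ by zero for all $j'\ge j$, in the arguments of $g$ and of the cutoffs $\chi$.

All later levels and links then vanish. The function $F^{i,j}$ depends on $(S_{ij},W_{ij})$ only through $\langle M_{ij},X\rangle$.

Obtain $F^{i,\infty}$ from $F$ by deleting the levels after $i$ and replacing $y_{i'}$ by zero for $i'>i$.

**The simulation.** Time is divided into consecutive stages, one per level. Each stage is divided into at most $K$ phases of $\ell$ iterations. In phase $j$ of stage $i$, a query is a *hit* if $\|X\|_{(k)}<12$ and $z_{ij}>1$.

The oracle uses the gradient of (5), with $F$ replaced by $F^{i,\infty}$ at a hit and by $F^{i,j}$ otherwise. A stage ends after a hit, after a synchronization, or after $\tau$ iterations. If stage $I$ ends, the simulation stops and *fails*.

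**Failure is unlikely.** Consider phase $j$ of stage $i$. Condition on all hidden variables except $(S_{ij},W_{ij})$. The history before the phase is then fixed. So are the menus, because a synchronization ends a stage.

The Jacobian of $\pi$ at $Z$ is a multiple of the identity plus a multiple of the projector onto $Z$. Hence, until a hit occurs, each simulated gradient in the phase has the form

$$
G_t'+\lambda_t\,(M_{ij},0,0),
$$

where $G'_t$ and the scalar $\lambda_t$ are determined by the query and by $\langle M_{ij},X_t\rangle$. Every measurement (2) can therefore be answered by measuring $M_{ij}$ against the $X$-block of $A$.

Over the phase, these blocks lie in one of at most $2^{b\ell}$ fixed subspaces of dimension at most $\ell r(m+n)$. Apply Lemma 5 to the procedure that always answers with $F^{i,j}$ and stops at a synchronization. It agrees with the simulation up to the first hit. Thus each stage contains a hit with probability at most $2Ke^{-K}+o(1)\le1/20$.

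At most $2\lceil T/\tau\rceil=I/2$ stages end by a synchronization or by reaching length $\tau$. Failure therefore requires at least $I/2$ hits. By Markov's inequality, it has probability at most $1/10$.

**The simulation is faithful.** With probability $1-o(1)$, every query in every phase $(i,j)$ satisfies

$$
|y_{i'}|\le\eta\quad(i'\ge i),\qquad z_{ij'}\le1\quad(j'>j),\qquad\|w_i\|\le\eta . \tag{9}
$$

For the first two claims, note that the retracted query has norm at most $2\rho$. Both the query and the event that it occurs in this phase are determined without $a_{i'}$ or $S_{ij'}$. Chebyshev's inequality and a union bound suffice.

For the third claim, condition on everything except one mask of level $i$. The queries of stage $i$ depend on this mask through at most $T(r(m+n)+1)$ linear measurements. By Lemma 4, its inner product with such a query has second moment at most $C\rho^2Tr/m$. Another union bound gives the claim.

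Under (9), the simulated gradient is the true gradient. At a hit, this follows from the bound on the $y_{i'}$. Otherwise, either $\theta=0$ locally or $z_{ij}\le1$. In the latter case, every altered cutoff or scalar function is evaluated in its flat region, and the exit term has zero gradient.

By induction, the simulated and true runs agree whenever (9) holds and the simulation does not fail. The failure event, and the output of a simulation that does not fail, are determined without $a_I$. Hence that output has $|y_I|\le\eta$, except with probability $o(1)$. We have shown that, for every fixed $f_0$, the true run satisfies

$$
\mathbb P\big(\mathcal G\text{ holds, and }|y_I|\le\eta\text{ at }\pi(\hat Z)\big)\ge\tfrac9{10}-o(1). \tag{10}
$$

**Choice of $f_0$.** Draw the hidden variables and run the algorithm on (5). This is a randomized algorithm that accesses $f_0$ at $T+2$ points, counting the origin and the output. Choose $f_0$ by Fact 1, and add a constant so that $f_0(0)=D$. Then $f_0\ge0$, and $\|\nabla f_0(\hat x')\|>1$ with probability at least $1/2$.

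This event and the event in (10) hold together with probability at least $1/3$. In that case:

- If $\|\hat Z\|_F\ge\rho$, Lemma 2 gives $\|\nabla f\|_{(k)}>1$ at the output.
- Otherwise, $\pi$ is locally the identity, and Lemmas 2 and 3 give $\|\nabla f\|_{(k)}\ge\eta/200$.

Some realization in $\mathcal G$ therefore has expected squared top-$k$ gradient norm at least $c\eta^2$ at the output.

This realization is $C$-smooth and has initial gap at most $CI$. Rescaling its argument and values to smoothness $L$ and gap at most $\Delta$ multiplies squared gradients by $cL\Delta/I$. The class of algorithms is invariant under such rescaling. This proves the lower bound $cL\Delta\eta^2/I$. ∎

## Appendix C. Proof of the Frobenius Separation

Take $k=r$. The condition defining $\mathcal F_\delta$ is $\|\nabla f\|_{(r)}^2\ge\delta\|\nabla f\|_F^2$.

**Upper bounds.** With exact gradients, Algorithm 1 never increases $f$, by Lemma 1. An output with $\|\nabla f\|_F>\epsilon$ therefore has $\|\nabla f\|_{(r)}^2>\delta\epsilon^2$. Theorem 1 and Markov's inequality give $T_{\rm ad}\le C\kappa/\delta$.

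For Algorithm 2 with one block, let $\mu=\max_u\mathbb Ef(X_u)-f^*$. Inequality (3) gives $8L(\mu-\Delta)\le\frac54L\mu$, so $\mu\le2\Delta$. Thus $f(\hat X)-f^*\le20\Delta$ with probability at least $9/10$.

For $T\ge C(\kappa/\delta)^{3/2}$, Theorem 2 gives $\|\nabla f(\hat X)\|_{(r)}^2\le\delta\epsilon^2$ with probability at least $9/10$. When both events hold, $\|\nabla f(\hat X)\|_F\le\epsilon$.

**Lower bound.** Use (5) with $b=0$ and $\tau=T=\lfloor c_\kappa\delta^{-3/2}\rfloor$. Then $I=4$ and $\eta\asymp T^{-1/3}$. By rescaling, we may take $\epsilon=1/2$ and let $L$ be the smoothness constant in Lemma 2. Since $\kappa\ge C$, the initial gap is at most $\Delta=\kappa/(4L)$.

*The output has a large Frobenius gradient.* Consider the event of probability $1/3$ at the end of Appendix B. If $\|\hat Z\|_F\ge\rho$, then $\|\nabla f\|_F>1$. Otherwise, $|y_I|\le\eta$, and at the output

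$$
\nabla_Xf=-\cos\langle W_0,X\rangle\,W_0+A,\qquad\|A\|_F\le C\rho .
$$

Here $A$ depends on $W_0$ only through the output point.

A random algorithm never synchronizes. Given the other hidden variables, it accesses $W_0$ through at most $T(r(m+n)+1)$ linear measurements. By Lemma 4, both $|\langle W_0,X\rangle|$ and $|\langle W_0,A\rangle|$ are at most $1/10$, except with probability $o(1)$. Pairing the gradient with $W_0$ then gives $\|\nabla f\|_F>1/2$. Hence, for some realization in $\mathcal G$, the algorithm fails with probability at least $1/4$.

*The function belongs to $\mathcal F_\delta$.* Take a point with $f-f^*\le20\Delta$ and $\|\nabla f\|_F>1/2$. Smoothness gives $\|\nabla f\|_F^2\le10\kappa$. The guard and the wall are both at most $C_\kappa$ at this point.

For $\|Z\|_F\ge\rho$, the guard is at least $\Lambda(2D)\ge cT$. When $\delta$ is small, this exceeds $C_\kappa$. Thus $\|Z\|_F<\rho$.

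If some $y_i<4$, Lemmas 2 and 3 give $\|\nabla f\|_{(r)}\ge\eta/200$.

Otherwise, $F_1$ vanishes locally. The gradient then consists of two columns and an $X$-block within $\eta/200$ of $C_1Y$, where $Y=\nabla\Omega(X)$. Either one of the columns has norm at least $1/8$, or $C_1\|Y\|_F\ge1/8$.

In the latter case, use the inequality $\phi'(t)^2\le3\phi(t)\sqrt{\phi'(t)}$ for the singular values beyond the first $r$. For these, $\phi'(\sqrt r\,s_l(X)-8)\le\|Y\|_{(r)}$, so

$$
\|Y\|_F^2\le\|Y\|_{(r)}^2+3\,\Omega(X)\sqrt{\|Y\|_{(r)}} .
$$

It follows that $\|Y\|_{(r)}$ is bounded below by a positive constant depending only on $\kappa$. For small $\delta$, both alternatives again give $\|\nabla f\|_{(r)}\ge\eta/200$.

In all cases,

$$
\frac{\|\nabla f\|_{(r)}^2}{\|\nabla f\|_F^2}\ge\frac{c\eta^2}{\kappa}\ge\delta,
$$

provided $c_\kappa$ is small enough. Thus $f\in\mathcal F_\delta$, and $T_{\rm rand}>T$. ∎
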